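# Metering Large Language Models: The Limits of a Single Token Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergemann, Bonatti, and Smolin reduce the sale of LLM token budgets to screening on a scalar aggregate type. We study how much a provider can gain over their optimal menu by metering $n$ classes of tasks separately. If the support of the aggregate type is a nondegenerate interval, profit with at most three meters is bounded away from the efficient surplus, however the buyer's task mix is correlated with his aggregate type. With four meters and a sufficiently narrow interval, some correlation allows full surplus extraction. The largest logarithmic width of an interval for which $n$ meters can achieve this is $(\tau+o(1))n$, where $\tau\in[0.15,1]$ depends only on the returns to inference. If fine-tuning is homogeneous and total returns to scale are $s<1$, the supremum over markets of the factor by which $n$ meters raise profit is
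$$s^{-1/(1-s)}-\exp\Big\{-\Big(\frac{s\tau}{1-s}+o(1)\Big)n\Big\}.$$
Across general fine-tuning technologies, two meters can raise profit by an arbitrarily large factor.

## 1 Introduction

A provider of a large language model must decide what to count. It can sell one allowance of tokens that the user spends as he likes, or it can keep separate allowances for conversation, coding, document analysis, and other uses. Separate allowances complicate the product, but they allow the price to depend on the purpose of consumption. This paper asks how valuable that ability can be, and how many allowances are needed to realize its value.

Our starting point is Bergemann, Bonatti, and Smolin (2025), henceforth BBS. Their buyer privately values a continuum of tasks. If tokens are fungible across tasks, one number, his *aggregate type*, determines his willingness to pay, and BBS derive the optimal menu. They also consider contracts that dictate token use task by task. They solve that problem for separable distributions, for two types, and for a two-parameter family, and leave the general case open.

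We study the contracts between these extremes. The provider divides tasks into $n$ classes and attaches a meter to each. A buyer is then described by his aggregate type and his *task mix*, the share of tokens he would like to spend in each class. When the two are correlated, a plan tailored to a low type's mix is less attractive to a high type. We hold the distribution of aggregate types fixed, which fixes the BBS profit, and ask what the most favorable correlation can deliver.

Our central finding is that meters have a finite, positive *screening capacity*. It determines both when information rents can be eliminated and, under homogeneous fine-tuning, how quickly the largest possible gain from metering approaches its ceiling. We proceed in four steps.

First, we find the number of meters at which full surplus extraction from an interval of aggregate types becomes possible. With three meters, profit stays below the efficient surplus, uniformly over all correlations (Proposition 2). With four, every distribution on a sufficiently narrow interval can be paired with task mixes so that all buyers consume efficiently and keep no rent (Proposition 3). The threshold comes from the Morse–Sard theorem. For approximate extraction, it persists when the mix must have a positive density conditional on the aggregate type (Corollary 1).

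Second, we consider wide intervals. The largest ratio of highest to lowest aggregate type compatible with full extraction is $e^{(\tau+o(1))n}$. The capacity $\tau$ depends only on the returns to inference and always lies between $0.15$ and $1$ (Proposition 4).

Third, we compare profits under homogeneous fine-tuning with total returns to scale $s$. A known guarantee for constant markups implies that metering cannot multiply profit by more than $s^{-1/(1-s)}$. We show that the largest gain from $n$ meters approaches this ceiling exponentially fast, with exponent exactly $s\tau/(1-s)$ (Proposition 5).

Fourth, we show that there is no such ceiling across the fine-tuning technologies admitted by the baseline model of BBS. When the returns to fine-tuning nearly saturate, two meters can extract the entire surplus in a market where one meter earns an arbitrarily small share of it (Proposition 6).

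**Related Literature** The metered problem is a multiproduct screening problem as in Armstrong (1996) and Rochet and Choné (1998). Single budgets correspond to Armstrong's cost-based tariffs. For iso-elastic costs, Bergemann, Heumann, and Morris (2023) show that a constant markup earns the share $s^{1/(1-s)}$ of the surplus, and that Pareto distributions make this tight. The ceiling in Proposition 5 is the reciprocal of their constant, and it is easily approached by giving each of many types a class of its own. Our contribution is the dependence on the number of classes.

Our condition for full extraction extends the two-type condition in BBS (Proposition 9), who build on Haghpanah and Siegel (2024). Li, Ravi, Singh, Yi, and Zhang (2025, Theorem 5) obtain its Euclidean version for finitely many buyers of Gaussian data. We ask when such a condition can hold for an interval of surplus levels. Unlike in Crémer and McLean (1988) and McAfee and Reny (1992), the seller has no outside signal on which to condition payments.

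Briest, Chawla, Kleinberg, and Weinberg (2010) pack directions on a sphere to obtain an unbounded advantage of lotteries over item prices with four goods. Their volume count is the reason four meters suffice here. Hart and Nisan (2019) obtain unbounded gaps with only two goods and additive values. In our problem the threshold of four cannot be lowered.

Methodologically, we borrow from the theory of critical values. Lemma 2 is a Cantor-set construction in the tradition of Whitney (1935) and Bates and Norton (1996). Lemma 5 is a special case of the extension of Sard's theorem by Bates (1993). Neither technique is new, and we include direct proofs for completeness.

## 2 Model

### 2.1 Task Environment

We use the single-model environment of BBS. Tasks are indexed by $i\in[0,1]$, and the buyer privately knows a bounded, measurable profile of values $w_i\ge0$. Given vectors of inference tokens $x_i$ and fine-tuning tokens $z$, his gross payoff is
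$$\int_0^1 w_i\,\Psi(x_i)\Phi(z)\,di.$$
BBS normalize $w_i\le1$. This amounts to a choice of monetary unit and affects none of our comparisons.

Tokens have constant, strictly positive marginal costs, and we maintain the technological assumptions of BBS. In particular, $\Psi$ is increasing, strictly concave, and homogeneous of degree $\sigma\in(0,1)$. For $\Phi$, it suffices that $\Phi^{1/(1-\sigma)}$ is nonnegative, increasing, and strictly concave, and that $\Phi(rz_0)/r^{1-\sigma}\to\infty$ as $r\downarrow0$ for some $z_0\neq0$.

We use three of their results (Proposition 2 and Lemmas 1 and 3).

1. A fungible budget $(X,Z)$ is worth $\theta Q$ to the buyer, where $Q=\Psi(X)\Phi(Z)$ and the aggregate type is $\theta\triangleq\big(\int_0^1w_i^{1/(1-\sigma)}di\big)^{1-\sigma}$.
2. The least cost $C(Q)$ of quality $Q$ is strictly increasing and strictly convex, with $C(0)=C'_+(0)=0$.
3. If $\Phi$ is homogeneous of degree $\hat\sigma\in[0,1-\sigma)$, then $C(Q)$ is proportional to $Q^{1/(\sigma+\hat\sigma)}$.

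We also assume that $C(Q)/Q\to\infty$, so that the efficient surplus
$$S(\theta)\triangleq\max_{Q\ge0}\ \theta Q-C(Q)$$
is finite. For $\theta>0$, it is strictly positive and has a unique maximizer $Q^*(\theta)>0$.

**Notation** We write $\Delta_n$ for the probability vectors in $\mathbb R^n$ and set $\underline\sigma\triangleq\min\{\sigma,1-\sigma\}$. Vertical bars denote the Euclidean norm of a vector or the Lebesgue measure of a set. Proofs for Sections 2–5 are in Appendix A.

### 2.2 Mechanism Design

A provider with $n$ *meters* partitions the tasks into classes $I_1,\dots,I_n$ of positive measure. An item specifies an inference budget $X^k$ for each class, a fine-tuning budget $Z$, and a transfer $t$. Tokens can be moved within a class but not across classes.

For a buyer with $\theta>0$, define the *task mix* $a\in\Delta_n$, and the *affinity* of two mixes, by
$$a_k\triangleq\frac{\int_{I_k}w_i^{1/(1-\sigma)}di}{\int_0^1w_i^{1/(1-\sigma)}di},\qquad A(a,b)\triangleq\sum_{k=1}^n a_k^{1-\sigma}b_k^{\sigma}.$$
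The affinity is the Chernoff coefficient from statistics. It lies in $[0,1]$ and equals one if and only if $a=b$.

**Lemma 1 (Metered Payoffs).** *Every bundle of budgets is summarized by a quality $Q\ge0$ and a mix $b\in\Delta_n$, and is worth $\theta QA(a,b)$ to type $(\theta,a)$. Every pair $(Q,b)$ is feasible, and its least cost is $C(Q)$.*

A *market* is a distribution $\mu$ of $(\theta,a)$ on $(0,\infty)\times\Delta_n$ under which $\theta$ is bounded. Its $\theta$-marginal is denoted by $F$. Every market arises from value profiles that are constant on each class.

A mechanism measurably assigns items $(Q,b,t)$ to a set of types of full measure, subject to incentive compatibility and individual rationality. Lotteries are unnecessary, since payoffs are linear and costs are convex in the class-level qualities. Let $\Pi_n(\mu)$ be the supremum of $\mathbb E_\mu[t-C(Q)]$ over mechanisms, and define
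$$\overline\Pi_n(F)\triangleq\sup\{\Pi_n(\mu):\mu\text{ has marginal }F\},\qquad S(F)\triangleq\int S(\theta)\,dF(\theta).$$

With one meter, $\Pi_1(F)$ is the profit of the optimal BBS menu. A provider with $n$ meters can replicate that menu by offering every mix at the same price. Hence
$$\Pi_1(F)\le\Pi_n(\mu)\le\overline\Pi_n(F)\le S(F).$$
Since a market may leave a class unused, $\overline\Pi_n(F)$ is nondecreasing in $n$.

### 2.3 Mapping the Setting to Practice

A class can be read as a product through which the model is accessed, such as a chat window or a coding tool. The substantive assumption is that a task in one class cannot be passed off as a task in another.

Our results describe the extremes of what metering can achieve. When the task mix is independent of the aggregate type, BBS (Proposition 8) find no gain at all. Our upper bounds hold for every correlation and every partition, and our constructions identify favorable correlations.

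## 3 Full Surplus Extraction

### 3.1 Separated Types

The *first-best menu* offers each type $(\theta',a')$ the quality $Q^*(\theta')$ and the mix $a'$ at the price $\theta'Q^*(\theta')$. If type $(\theta,a)$ selects that item, he obtains
$$Q^*(\theta')\big(\theta A(a,a')-\theta'\big).\tag{1}$$

**Definition 1 (Separation).** A set $W\subset(0,\infty)\times\Delta_n$ is *separated* if $\theta A(a,a')\le\theta'$ for all $(\theta,a),(\theta',a')\in W$.

**Proposition 1 (Full Extraction).**

1. *$\Pi_n(\mu)=S(F)$ if and only if the support of $\mu$ is separated. In that case, the first-best menu is optimal.*
2. *$\overline\Pi_n(F)=S(F)$ if and only if some separated set contains a type $(\theta,a)$ for every $\theta>0$ in the support of $F$. In that case, some market attains $\overline\Pi_n(F)$.*

Thus, whether rents can be eliminated depends on $F$ only through its support, and on the technology only through $\sigma$.

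### 3.2 Three and Four Meters

A small mismatch between interior mixes causes only a second-order loss. Separation therefore requires an inequality of the form
$$|\ln\theta-\ln\theta'|\le M|a-a'|^2.\tag{2}$$
Along a smooth curve of mixes, (2) forces $\theta$ to be constant. More generally, $N$ evenly spaced aggregate types need mixes that are at least of order $N^{-1/2}$ apart. The simplex holds on the order of $N^{(n-1)/2}$ such points. This count rules out two meters and leaves room for four, but it is inconclusive for three.

**Proposition 2 (Three Meters).** *If $n\le3$, the aggregate types in any separated set form a Lebesgue-null set. Consequently, $\overline\Pi_3(F)<S(F)$ whenever the support of $F$ has positive Lebesgue measure.*

With a fourth meter, the mix can record the aggregate type digit by digit. Each octal digit selects a corner of a three-dimensional cube, and successive cubes shrink slowly enough to overcome the square in (2). Let
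$$c_0\triangleq\underline\sigma/48,\qquad\alpha\triangleq\log_8(64/9)<1.$$

**Lemma 2 (Cantor Code).** *There is a Borel map $\xi:[0,1]\to\Delta_4$ such that $1-A(\xi(u),\xi(v))\ge c_0|u-v|^\alpha$ for all $u,v$.*

**Proposition 3 (Four Meters).** *Let $F$ be any distribution on $[\underline\theta,\overline\theta]$, where $\underline\theta>0$ and $\ln(\overline\theta/\underline\theta)\le c_0$. There is a four-meter market with marginal $F$ in which the provider extracts the full surplus.*

We have not optimized $c_0$. In the constructed market, the mix is a very irregular function of $\theta$, but the threshold does not depend on this degeneracy. For $n\ge2$, call a market *diffuse* if, conditional on $\theta$, the mix has a density on $\Delta_n$ that is bounded above and away from zero.

**Corollary 1 (Diffuse Markets).** *Restricting to diffuse markets does not change $\overline\Pi_n(F)$. In particular, suppose the support of $F$ is a nondegenerate interval as in Proposition 3. Then profit in diffuse markets can be arbitrarily close to $S(F)$ if and only if $n\ge4$.*

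## 4 Screening Capacity

We next ask how many meters a wide range of aggregate types requires. It is convenient to measure types on a logarithmic scale.

**Definition 2 (Code).** A *code of length $T$* is a map $a:[0,T]\to\Delta_n$ such that
$$A(a(u),a(v))\le e^{-(u-v)}\quad\text{for all }v\le u.\tag{3}$$
Let $T_n$ be the supremum of the lengths of codes in $\Delta_n$.

Propositions 2 and 3 say that $T_1=T_2=T_3=0<T_4$.

**Proposition 4 (Screening Capacity).**

1. *If the support of $F$ is $[\underline\theta,\overline\theta]$ with $\underline\theta>0$, then $\overline\Pi_n(F)=S(F)$ if and only if $\ln(\overline\theta/\underline\theta)\le T_n$.*
2. *The limit $\tau\triangleq\lim_nT_n/n$ exists, equals $\sup_nT_n/n$, and depends only on $\sigma$. For every $\sigma\in(0,1)$,*
$$3/20\le\tau\le1.$$

Asymptotically, each doubling of the range requires between $0.69$ and $4.7$ additional meters. If $\theta$ is uniform on $[0,1]$, no finite number of meters eliminates rents.

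The upper bound holds because a class cannot be used heavily by two types of very different size. The lower bound writes the binary digits of a type in classes that higher types use more intensively. This produces a code with small errors, and the next result removes them at negligible cost. It is also the key step in our analysis of profits.

**Lemma 3 (Approximate Codes).** *Let $\kappa>0$. Suppose that for infinitely many $n$ there is a Borel map $a:[0,\kappa n]\to\Delta_n$ with*
$$A(a(u),a(v))\le e^{-(u-v)}+\eta_n\quad\text{for all }v\le u,$$
*where $\eta_n>0$ and $n\eta_n\to0$. Then $\kappa\le\tau$.*

## 5 The Value of Metering

### 5.1 Homogeneous Fine-Tuning

**Assumption 1 (Homogeneous Fine-Tuning).** $\Phi$ is homogeneous of degree $\hat\sigma\ge0$, and $s\triangleq\sigma+\hat\sigma<1$.

Let $\gamma\triangleq1/(1-s)$. Define the largest gain from $n$ meters, and the largest share of surplus that they must forgo under every correlation, by
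$$\rho_n\triangleq\sup_F\frac{\overline\Pi_n(F)}{\Pi_1(F)},\qquad \ell_n\triangleq\sup_F\Big(1-\frac{\overline\Pi_n(F)}{S(F)}\Big).$$
Bergemann, Heumann, and Morris (2023, Theorems 1 and 2) show that, with cost proportional to $Q^{1/s}$,
$$\inf_F\ \Pi_1(F)/S(F)=s^\gamma.\tag{4}$$
Hence $\rho_n\le s^{-\gamma}$. For $s=1/2$, the ceiling is four.

A few meters can already matter. Let $s=1/2$ and $\lambda>1$, and give the types $\lambda^j$, $j=1,\dots,N$, probabilities proportional to $\lambda^{-2j}$. All types contribute equally to the surplus. Their virtual values are positive and increasing, and approach $\theta\lambda/(\lambda+1)$ away from the top. As $N\to\infty$, one meter therefore earns the share $(\lambda/(\lambda+1))^2$.

If type $j$ values only class $j$ modulo $n$, then $n$ meters split this market into $n$ such ladders with ratio $\lambda^n$. It follows that
$$\rho_n\ge\Big(\frac{\lambda^{n-1}(\lambda+1)}{\lambda^n+1}\Big)^2.$$
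Taking $\lambda=2$ gives $\rho_2\ge1.44$, and taking $\lambda=5/3$ gives $\rho_4>2$. These ladders approach the ceiling only polynomially in $n$. Codes do much better.

**Proposition 5 (Value of Metering).** *Under Assumption 1, $\rho_n<s^{-\gamma}$ for every $n$, and*
$$\lim_{n\to\infty}-\frac1n\ln\big(s^{-\gamma}-\rho_n\big)=\lim_{n\to\infty}-\frac1n\ln\ell_n=\frac{s}{1-s}\,\tau.$$

The exponent has a simple interpretation. With $n$ meters, the provider can separate types across a ratio of about $e^{\tau n}$, after which classes must be reused. A buyer is then tempted only by plans meant for types that are $e^{\tau n}$ times smaller. Efficient quality has elasticity $s/(1-s)$ with respect to the type, and this determines the rent he must be left.

The converse has two parts. A market in which one meter performs nearly as badly as (4) allows must spread its surplus finely over many scales. If $n$ meters extract almost all of that surplus, the task mixes form a long approximate code, to which Lemma 3 applies.

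### 5.2 General Fine-Tuning

The optimal menu of BBS does not require Assumption 1. Its profit guarantee does require some restriction on fine-tuning.

**Proposition 6 (Unbounded Gain).** *Fix $\Psi$, the inference costs, and $R>1$. There are a fine-tuning technology satisfying the assumptions of Section 2 and a two-meter market with finitely many types such that*
$$\Pi_2(\mu)=S(F)>R\,\Pi_1(F).$$

In the construction, fine-tuning is productive up to a limit and of little use afterward, as when a dataset is exhausted. Buyers lie just above the point at which it starts to pay. Their aggregate types are close enough to be separated by two meters, while their surpluses differ by orders of magnitude.

## 6 Conclusion

A single token budget discards the information in the buyer's task mix. We have bounded the value of that information in terms of the number of task classes the provider can verify. Four classes are the fewest that can eliminate rents on an interval of aggregate types. The number required grows logarithmically with the range of types. Under homogeneous fine-tuning, the same capacity governs the largest profit gain.

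We have not determined the exact value of $\tau$, or of $\rho_n$ for any fixed $n\ge2$. We have also ruled out the relabeling of tasks. Allowing buyers to move tasks across meters at a cost would be a natural next step.

## Appendix A. Proofs and Derivations

**Proof of Lemma 1** Let $q_k=\Psi(X^k)\Phi(Z)$. Applying the BBS formula to $w\mathbf 1_{I_k}$, the buyer obtains $\theta a_k^{1-\sigma}q_k$ from class $k$. Set $Q=(\sum_kq_k^{1/\sigma})^\sigma$ and $b_k=(q_k/Q)^{1/\sigma}$, with $b$ arbitrary if $Q=0$. Then $q_k=Qb_k^\sigma$, and the total value is $\theta QA(a,b)$.

Let $c_\Psi$ be the least cost of achieving $\Psi(X)=1$. Given $Z$ with $\Phi(Z)>0$, homogeneity implies that the least inference cost of $q$ is
$$c_\Psi\sum_k(q_k/\Phi(Z))^{1/\sigma}=c_\Psi(Q/\Phi(Z))^{1/\sigma}.$$
This is also the least inference cost of a single budget of quality $Q$. Adding the cost of $Z$ and minimizing gives $C(Q)$. ∎

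**Lemma 4 (Affinity).** *Let $a,b,b'\in\Delta_n$.*

1. *$1-A(a,b)\ge\underline\sigma\sum_k(\sqrt{a_k}-\sqrt{b_k})^2\ge\underline\sigma\|a-b\|_1^2/4$.*
2. *$|A(a,b)-A(a,b')|\le\|b-b'\|_1^\sigma$.*
3. *For each $m$ there is $M$ such that $-\ln A(a,b)\le M|a-b|^2$ whenever $a$ and $b$ have the same support and all their nonzero coordinates are at least $1/m$.*

*Proof.* The first inequality is a known refinement of Young's inequality (Kittaneh and Manasrah, 2010). For $\sigma\le1/2$ and $x,y\ge0$, the weighted AM–GM inequality gives
$$(1-\sigma)x+\sigma y-\sigma(\sqrt x-\sqrt y)^2=(1-2\sigma)x+2\sigma\sqrt{xy}\ge x^{1-\sigma}y^\sigma.$$
Sum over coordinates. The case $\sigma>1/2$ is symmetric. The second inequality in part 1 is Cauchy–Schwarz.

For part 2, the difference is at most $\sum_ka_k^{1-\sigma}|b_k-b'_k|^\sigma$, and Hölder's inequality applies.

For part 3, $-\ln A$ is smooth and nonnegative on pairs from the relative interior of a face, and it vanishes when $a=b$. Its derivatives along the face therefore vanish there. Apply Taylor's theorem on the compact convex set in question. ∎

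**Proof of Proposition 1** If the support of $\mu$ is separated, then (1) shows that the first-best menu is incentive compatible. It earns $S(F)$.

Now let $W$ be a separated set as in part 2. Its closure in $(0,\infty)\times\Delta_n$ is separated. For each $\theta$, choose the lexicographically smallest mix paired with it in that closure. This selection is Borel and turns $F$ into a market with separated support.

For both converses, let markets $\mu_m$ have marginal $F$, converge weakly to $\mu$, and satisfy $\Pi_n(\mu_m)\to S(F)$. We show that the support of $\mu$ is separated.

Choose mechanisms whose losses $D_m(\theta,a)\triangleq S(\theta)-t+C(Q)$ have expectations tending to zero. By individual rationality, $D_m\ge0$. Let $(\theta,a)$ be in the support of $\mu$. Every open neighborhood $O$ of it satisfies $\liminf_m\mu_m(O)>0$, so $\inf_OD_m\to0$. A diagonal argument gives types $(\theta_m,a_m)\to(\theta,a)$ whose losses tend to zero. Their items satisfy
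$$\theta_mQ_mA(a_m,b_m)-C(Q_m)\ge t_m-C(Q_m)\to S(\theta).$$

The qualities $Q_m$ are bounded because $C$ is superlinear. Any limit point $(Q,b)$ satisfies $\theta QA(a,b)-C(Q)\ge S(\theta)$, which forces $Q=Q^*(\theta)$ and $b=a$. Hence the items converge to the first-best item of $(\theta,a)$, including its price. Do this for two points of the support and pass to the limit in the incentive constraint. Expression (1) is then at most zero, as claimed.

A constant sequence gives part 1. For part 2, take a maximizing sequence of markets and a weakly convergent subsequence. One exists because $F$ is fixed and $\Delta_n$ is compact. The limit has marginal $F$. By the compactness of $\Delta_n$, its support projects onto a closed set of full $F$-measure in $(0,\infty)$. This set contains every positive point of the support of $F$. ∎

**Lemma 5 (Critical Values).** *Let $E\subset\mathbb R^2$ be compact, and let $f:E\to\mathbb R$ satisfy $|f(x)-f(y)|\le M|x-y|^2$. Then $|f(E)|=0$.*

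*Proof.* For any square $P$, the set $f(E\cap P)$ has diameter at most $2M|P|$. Thus $f$ maps null sets to null sets. By the Lebesgue density theorem, it suffices to consider the image of the density points of $E$.

Fix a density point $x$ and an integer $N\ge1$. Let $y\in E$ and $d=|y-x|$. If $d$ is small enough, every disc of radius $d/N$ centered on the segment $[x,y]$ meets $E$, because it occupies a fixed fraction of the disc of radius $2d$ around $x$. We can therefore join $x$ to $y$ by $N$ steps within $E$, each of length at most $3d/N$. Hence
$$|f(y)-f(x)|\le\frac{9M}{N}|y-x|^2.\tag{5}$$

Let $E_m$ be the set of $x\in E$ for which (5) holds for all $y\in E$ with $|y-x|<1/m$. These sets are compact and increasing, and their union contains all density points. Fix a square $P_0\supset E$ and tile it with squares of diameter less than $1/m$. Applying (5) in each tile gives $|f(E_m)|\le18M|P_0|/N$. Let $m\to\infty$ and then $N\to\infty$. ∎

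**Proof of Proposition 2** Let $W$ be separated and, without loss, closed. Fix a face of $\Delta_n$ and an integer $m$. Consider the types in $W$ with $\theta\in[1/m,m]$ whose mixes lie in that face and have all coordinates of the face at least $1/m$.

This set is compact, and (2) holds on it by separation and Lemma 4. Thus $\ln\theta$ is a function of the mix, defined on a compact subset of a plane, and Lemma 5 shows that its image is null. Countably many such sets cover $W$, which proves the first claim. The second follows from Proposition 1. ∎

**Proof of Lemma 2** Write $u=\sum_{j\ge1}d_j8^{-j}$, using the terminating expansion when there is a choice. Let $\beta$ be a bijection from $\{0,\dots,7\}$ to $\{0,1\}^3$, and set
$$y(u)\triangleq\frac58\sum_{j\ge1}\Big(\frac38\Big)^{j-1}\beta(d_j)\in[0,1]^3.$$

Suppose the expansions of $u$ and $v$ first differ at digit $j$, so that $|u-v|\le8^{-(j-1)}$. In some coordinate of $y(u)-y(v)$, that digit contributes $\frac58(\frac38)^{j-1}$ in absolute value. All later digits together contribute at most $(\frac38)^j$. Therefore
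$$|y(u)-y(v)|^2\ge\frac1{16}\Big(\frac9{64}\Big)^{j-1}\ge\frac1{16}|u-v|^\alpha.\tag{6}$$
Define $\xi=\frac13(y_1^2,y_2^2,y_3^2,3-|y|^2)$. By Lemma 4, $1-A(\xi(u),\xi(v))\ge\underline\sigma|y(u)-y(v)|^2/3$, and the claim follows. ∎

**Proof of Proposition 3** Give the type $\theta=\underline\theta e^{c_0u}$ the mix $\xi(u)$. Since $|u-v|\le1$ and $\alpha<1$,
$$A(\xi(u),\xi(v))\le1-c_0|u-v|\le e^{-c_0|u-v|}.$$
These types are separated, and Proposition 1 applies. ∎

**Proof of Corollary 1** We use the discounting argument of Madarász and Prat (2017). Fix a market and a mechanism. Delete the items with negative margin $\pi=t-C(Q)$, add the null item, and take the closure. The resulting menu is compact, since $C(Q)\le t\le\overline\theta Q$, where $\overline\theta$ bounds $\theta$. Each type has an optimal item in it whose margin is at least his original one.

Let $U$ be uniform on $\Delta_n$ and independent of the type. Replace $a$ by $(1-\varepsilon)a+\varepsilon U$ with probability $1-\varepsilon$, and by $U$ otherwise. The new market is diffuse and has the same marginal $F$. In the first event, the value of every item changes by at most some $\omega>0$, where $\omega\to0$ as $\varepsilon\to0$ by uniform continuity.

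Reduce each price by $\sqrt\omega$ times the item's margin, and select best responses measurably. Suppose that, in the first event, a buyer moves from an item with undiscounted margin $\pi$ to one with undiscounted margin $\pi'$. Adding his old and new optimality conditions gives $\sqrt\omega(\pi'-\pi)\ge-2\omega$. He therefore yields at least $(1-\sqrt\omega)(\pi-2\sqrt\omega)$. In the second event, he yields a nonnegative profit.

Letting $\varepsilon\to0$ proves the first claim. The second follows from Propositions 2 and 3. ∎

**Proof of Proposition 4** A map $a$ is a code exactly when $\{(e^u,a(u))\}$ is separated. By the selection in the proof of Proposition 1, codes can be taken to be Borel.

*Upper bound.* For each $k$, we have $A(a(u),a(v))\ge\min\{a_k(u),a_k(v)\}$. By (3), the set $\{u:a_k(u)>\lambda\}$ has diameter at most $\ln(1/\lambda)$. Hence
$$T=\sum_k\int_0^Ta_k(u)\,du\le n\int_0^1\ln(1/\lambda)\,d\lambda=n.$$

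*Attainment.* For $T\ge0$, consider the maps $a:[0,1]\to\Delta_n$ with $A(a(u),a(v))\le e^{-T(u-v)}$ for $v\le u$. These sets of maps are nested and compact in the product topology. Thus a code of length $T_n$ exists, and part 1 follows from Proposition 1.

*Existence of the limit.* Mixes with disjoint supports have affinity zero. Codes on disjoint sets of classes can therefore be concatenated, so $T_{m+n}\ge T_m+T_n$. By Fekete's lemma, $T_n/n\to\tau=\sup_nT_n/n\le1$. Only $\sigma$ enters (3).

*Lower bound.* Reversing the direction of a code exchanges $\sigma$ and $1-\sigma$, so we may assume $\sigma\ge1/2$. Define decreasing weights, summing to one, by
$$\omega_1=0.7,\qquad\omega_j=0.3\cdot2^{-(j-1)}\quad(j\ge2).$$
Write $u=0.3(l+x)$, where $l\ge0$ is an integer, called the window of $u$, and $x\in[0,1)$ has binary digits $d_1,d_2,\dots$. For now, allow countably many classes, indexed by $\mathbb N\times\{0,1\}$. Let $a(u)$ put weight $\omega_j$ on class $(l+j,d_j)$ for each $j\geq1$.

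Suppose $v<u$ lie in the same window and first differ at digit $j$. Then $u-v\le0.3\cdot2^{-(j-1)}\le\omega_j$, and the affinity is at most $1-\omega_j$. Thus (3) holds.

Suppose instead that $v$ lies $r\ge1$ windows below $u$. Then $u-v\le0.3(r+1)$, and
$$A(a(u),a(v))\le\sum_j\omega_j^{1-\sigma}\omega_{j+r}^\sigma\le\sum_j\sqrt{\omega_j\omega_{j+r}}=(\sqrt{0.21}+0.3)\,2^{-r/2}\le e^{-0.3(r+1)}.$$
The last inequality holds at $r=1$, where the two sides are $0.536\ldots$ and $0.548\ldots$. It extends to all $r$ because $2^{-1/2}<e^{-0.3}$.

Keep the first $m^2$ windows, and move all weights with $j>m$ to one additional class. This raises affinities by at most $2^{-m}$. It uses at most $n=2(m^2+m)$ classes and covers $[0,0.3m^2)$. Lemma 3, whose proof does not use this lower bound, then applies to every $\kappa<3/20$. ∎

**Proof of Lemma 3** Write $L=\kappa n$ and $\eta=\eta_n$. All limits are taken along the given values of $n$.

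*Step 1: Closing gaps.* If (3) holds for a map $a:G\to\Delta_{n'}$ on a bounded Borel set $G\subset\mathbb R$, then
$$|G|\le T_{n'}\le\tau n'.\tag{7}$$
By inner regularity, it suffices to consider nonempty compact $G$. The function $u\mapsto|G\cap(-\infty,u]|$ is nondecreasing and 1-Lipschitz, and it maps $G$ onto $[0,|G|]$. Choose a preimage $u(r)\in G$ for each $r$. Then $u(r)-u(r')\ge r-r'$ whenever $r\geq r'$, so $r\mapsto a(u(r))$ is a code of length $|G|$.

*Step 2: Making the error multiplicative.* We claim that for each fixed $\Gamma>1$ and all large $n$, there are a Borel set $G\subset[0,L]$ of measure $L-o(n)$ and a map $\tilde a:G\to\Delta_n$ with
$$A(\tilde a(u),\tilde a(v))\le\Gamma e^{-(u-v)}\quad\text{for }v\le u.\tag{8}$$

Let $\lambda\in[2\eta,1]$. If $a_k(u),a_k(v)>\lambda$, then $e^{-|u-v|}>\lambda-\eta\ge\lambda/2$. Thus $\{a_k>\lambda\}$ has diameter at most $\ln(2/\lambda)$.

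Let $d(u)$ be the sum of the coordinates of $a(u)$ that are at most $\sqrt\eta$. Then
$$\int_0^Ld(u)\,du\le\sum_k\int_0^{\sqrt\eta}|\{a_k>\lambda\}|\,d\lambda\le n\Big(2\eta L+\int_0^{\sqrt\eta}\ln\frac2\lambda\,d\lambda\Big)=o(n).$$
Fix $\zeta\in(0,1)$ with $1/(1-\zeta)<\Gamma$. The set $G=\{d\le\zeta\}$ has measure $L-o(n)$. On $G$, obtain $\tilde a$ by deleting these small coordinates and renormalizing.

Let $h=u-v\ge0$. If $h>\ln(2/\sqrt\eta)$, then $\tilde a(u)$ and $\tilde a(v)$ have disjoint supports. Otherwise $\eta\le2\sqrt\eta\,e^{-h}$, and their affinity is at most $e^{-h}(1+2\sqrt\eta)/(1-\zeta)$. This proves (8) for large $n$.

*Step 3: Separating nearby types.* Fix $\delta\in(0,1)$ and $M\ge1$, and let $\varepsilon=\delta e^{-M}/2$. Since $\alpha<1$, there is $h_0>0$ such that $\varepsilon c_0(h/M)^\alpha\ge h$ for $h\in[0,h_0]$. Choose $\Gamma>1$ with
$$(1-\varepsilon)\Gamma\le1,\qquad\Gamma\le1+\delta h_0/2.$$
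None of these constants depends on $n$. Take $G$ and $\tilde a$ from Step 2.

Give each block $[jM,(j+1)M)$ that meets $[0,L]$ four new classes. For $u\in G$ in block $j$, let $a'(u)$ equal $(1-\varepsilon)\tilde a(u)$ on the old classes and $\varepsilon\,\xi(u/M-j)$ on the classes of that block.

Let $v\le u$ be in $G$, and write $h=u-v$ and $A'=A(a'(u),a'(v))$. There are three cases.

- If $u$ and $v$ lie in different blocks, then $A'\le(1-\varepsilon)\Gamma e^{-h}\le e^{-h}$.
- If they lie in the same block and $h\le h_0$, then Lemma 2 gives $A'\le1-\varepsilon c_0(h/M)^\alpha\le1-h\le e^{-h}$.
- If they lie in the same block and $h>h_0$, then $h<M$ and
$$e^hA'\le(1-\varepsilon)\Gamma+\varepsilon e^h\le\Gamma+\varepsilon(e^h-1)\le1+\delta h/2+\varepsilon he^M=1+\delta h\le e^{\delta h}.$$

Thus $A'\le e^{-(1-\delta)h}$ in every case. Rescaling $G$ by $1-\delta$ and applying (7) gives
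$$(1-\delta)(\kappa n-o(n))\le\tau\,(n+4\kappa n/M+4).$$
Divide by $n$ and let $n\to\infty$. Then let $M\to\infty$ and $\delta\to0$. ∎

**Preliminaries for Proposition 5** By a change of units for $\theta$ and $Q$, assume $C(Q)=sQ^{1/s}$. Then
$$Q^*(\theta)=\theta^{\gamma-1},\qquad S(\theta)=(1-s)\theta^\gamma,\qquad\gamma-1=s\gamma=\frac{s}{1-s}.$$
Let $\nu_F$ be the distribution of $\ln\theta$ under the surplus-weighted measure $S(\theta)\,dF(\theta)/S(F)$. The next lemma perturbs the constant-markup mechanism.

**Lemma 6 (Markup Perturbation).** *There is $c_1>0$, depending only on $s$, with the following property. If $\phi:\mathbb R\to\mathbb R$ is differentiable, $|\phi|\le1$, $|\phi'|\le1$, and $\phi'$ is 1-Lipschitz, then for every $F$,*
$$\frac{\Pi_1(F)}{S(F)}\ge s^\gamma+c_1\Big(\int\phi'\,d\nu_F\Big)^2.$$

*Proof.* Let $\psi=\phi+(1-s)\phi'$, which is bounded by 2 and 2-Lipschitz. With $\phi$ and $\psi$ evaluated at $\ln\theta$, consider the rents and qualities
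$$U(\theta)=s^{\gamma-1}S(\theta)(1+\delta\phi),\qquad Q(\theta)=U'(\theta)=(s\theta)^{\gamma-1}(1+\delta\psi).$$
There is $\delta_0>0$, depending only on $s$, such that $U\ge0$ and $Q$ is positive and increasing whenever $|\delta|\le\delta_0$. The transfers $t=\theta Q-U$ then define a one-meter mechanism. Shrinking $\delta_0$ if necessary, Taylor's theorem gives
$$\begin{aligned}\frac{t-C(Q)}{S(\theta)}&=\frac{s^{\gamma-1}}{1-s}\Big[1+\delta\psi-(1-s)(1+\delta\phi)-s^2(1+\delta\psi)^{1/s}\Big]\\&\ge s^\gamma+s^{\gamma-1}(1-s)\,\delta\phi'-c_2\delta^2,\end{aligned}$$
where $c_2>0$ depends only on $s$. Integrate against $\nu_F$ and take $\delta=c_3\int\phi'd\nu_F$, where $c_3=\min\{\delta_0,\,s^{\gamma-1}(1-s)/(2c_2)\}$. ∎

Taking $\phi=0$ gives the lower bound in (4). For the upper bound, let $1-F(\theta)=\theta^{-\gamma}$ on $[1,H)$, with the remaining mass at $H$. The virtual value below $H$ is $s\theta$. Hence $\Pi_1(F)=s^\gamma\ln H+1-s$ and $S(F)=\ln H+1-s$, and we let $H\to\infty$.

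**Proof of Proposition 5** Let $\varepsilon_n\triangleq1-s^\gamma\rho_n$. By (4), $(1-\ell_n)s^{-\gamma}\le\rho_n\le s^{-\gamma}$, so $0\le\varepsilon_n\le\ell_n$. It suffices to show that
$$\liminf_n-\frac{\ln\ell_n}{n}\ge(\gamma-1)\tau,\qquad\limsup_n-\frac{\ln\varepsilon_n}{n}\le(\gamma-1)\tau,\tag{9}$$
with the convention $-\ln0=\infty$. The second inequality also implies $\varepsilon_n>0$ for large $n$, and hence for all $n$ because $\rho_n$ is nondecreasing.

*Step 1: Reusing classes.* Fix $m\ge4$ and a Borel code $a$ of length $T=T_m>0$. Form $J=\lfloor n/m\rfloor$ disjoint groups of $m$ classes. Set $\beta=e^{-(\gamma-1)(J-1)T}$, and take $n$ large enough that
$$e^{-(J-1)T}+\beta e^{\gamma T}\le1.\tag{10}$$

Say that $\theta$ is in band $j\in\mathbb Z$ if $\ln\theta\in[jT,(j+1)T)$. Give this type the mix $a(\ln\theta-jT)$, placed in group $j$ modulo $J$. Offer him his first-best item with a rebate $r_j=\beta e^{\gamma(j+1)T}$, so that he pays $\theta^\gamma-r_j$. We have
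$$\beta\theta^\gamma\le r_j\le\beta e^{\gamma T}\theta^\gamma.$$
By (10), all prices are nonnegative.

Truthful choice yields $r_j\geq0$. Consider a deviation to a type $\theta'$ in band $j'$.

- If $j'=j$, the payoff is at most $r_j$ by (1) and (3).
- If $j'\not\equiv j$ modulo $J$, the item is worthless to the buyer.
- If $j'\le j-J$, then $\theta'\le\theta e^{-(J-1)T}$. The item is worth at most $\theta\,\theta'^{\,\gamma-1}\le\beta\theta^\gamma\le r_j$.
- If $j'\ge j+J$, the item is worth at most $e^{-(J-1)T}\theta'^{\,\gamma}$. By (10), this does not exceed its price.

The menu is therefore incentive compatible. It loses at most the share $\gamma e^{\gamma T}\beta$ of each type's surplus, whatever $F$ is. Thus $\liminf_n-(\ln\ell_n)/n\ge(\gamma-1)T_m/m$. Letting $m\to\infty$ gives the first inequality in (9).

*Step 2: Nearly extremal markets contain a fine grid of types.* Suppose the second inequality in (9) fails. Then there are $\kappa'>\kappa>\tau$ such that, for infinitely many $n$,
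$$\varepsilon_n<\beta_n\triangleq e^{-(\gamma-1)\kappa'n}.$$
For each such $n$, choose a market and a mechanism with profit $P>(1-\beta_n)s^{-\gamma}\Pi_1(F)$. Using (4) and $P\le S(F)$, we obtain
$$P>(1-\beta_n)S(F),\qquad\frac{\Pi_1(F)}{S(F)}<\frac{s^\gamma}{1-\beta_n}.\tag{11}$$

Let $L=\kappa n$, $d=n^{-2}$, and $\zeta=n^4\beta_n$. Call a type *good* if the mechanism earns at least $(1-\zeta)S(\theta)$ from him. By (11) and Markov's inequality, the other types account for at most the share $n^{-4}$ of $S(F)$.

We claim that, for large $n$, there is a window $[jL,(j+1)L]$, $j\in\mathbb Z$, in which every subinterval of length $d$ contains $\ln\theta$ for some good type.

If not, choose in each window a subinterval $B_j$ of length $d$ with no good type. Then $\nu_F(\bigcup_jB_j)\le n^{-4}$. Let $\chi_j$ be the tent function on $B_j$ with integral one. It has height $2/d$ and Lipschitz constant $4/d^2$. Define $\phi$ by
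$$\phi(0)=0,\qquad\phi'=\frac{d^2}{4L}\Big(1-L\sum_j\chi_j\Big).$$
This function vanishes at all multiples of $L$. It satisfies $|\phi|\le d^2/4$ and $|\phi'|\le d/2$, and $\phi'$ is 1-Lipschitz. For large $n$,
$$\int\phi'\,d\nu_F\ge\frac{d^2}{4L}\Big(1-\frac{2L}{d\,n^4}\Big)\ge\frac1{8\kappa n^5}.$$
Lemma 6 gives $\Pi_1(F)/S(F)\ge s^\gamma+c_1/(64\kappa^2n^{10})$. Since $\beta_n$ is exponentially small, this contradicts (11) and proves the claim.

*Step 3: Good types form an approximate code.* Take $n$ large enough that $\zeta\le1/2$. Let $(\theta,a)$ and $(\theta',a')$ be good types in the window from Step 2, and let $(Q',b',t')$ be the item of the latter.

Because the latter type is good and his item is individually rational,
$$S(\theta')/2\le t'\le\theta'Q'.$$
The former type has rent at most $\zeta S(\theta)$, so incentive compatibility gives $\theta Q'A(a,b')\le t'+\zeta S(\theta)$. Combining these inequalities,
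$$A(a,b')\le\frac{\theta'}\theta+2\zeta\Big(\frac\theta{\theta'}\Big)^{\gamma-1}.$$

Moreover,
$$(1-\zeta)S(\theta')\le\theta'Q'A(a',b')-C(Q')\le A(a',b')^\gamma S(\theta'),$$
so $A(a',b')\ge1-\zeta$. By Lemma 4, $\|a'-b'\|_1\le(4\zeta/\underline\sigma)^{1/2}$, and hence
$$A(a,a')\le\frac{\theta'}\theta+2\zeta e^{(\gamma-1)L}+(4\zeta/\underline\sigma)^{\sigma/2}.\tag{12}$$
Since $\kappa<\kappa'$, the last two terms are exponentially small in $n$.

By Step 2, we can assign to each $u\in[0,L]$ a good type $(\theta(u),a(u))$ in the window with $|\ln\theta(u)-jL-u|\le d$. The assignment can be a step function. For $v\le u$,
$$\theta(v)/\theta(u)\le e^{-(u-v)}+e^{2d}-1.$$
Together with (12), this gives the hypothesis of Lemma 3 with $\eta_n=O(n^{-2})$. Therefore $\kappa\le\tau$, a contradiction. ∎

**Proof of Proposition 6** Let $p=1/(1-\sigma)$. Take one class of fine-tuning tokens with unit cost, and let
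$$\Phi_m(z)=\big(\min\{z,1\}+\sqrt z/m\big)^{1-\sigma}.$$
The function $\Phi_m^p$ is increasing and strictly concave, and $\Phi_m(r)/r^{1-\sigma}\to\infty$ as $r\downarrow0$. A large expenditure $B$ buys quality $O(B^{(1+\sigma)/2})$, so the cost function is superlinear. Thus the technology is admissible.

By homogeneity, optimizing over inference tokens yields a constant multiple of $(\theta\Phi_m(z))^p$. Hence, for some $\theta_0>0$ independent of $m$, the efficient surplus is
$$S_m(\theta)=\max_{z\ge0}\Big\{(\theta/\theta_0)^p\big(\min\{z,1\}+\sqrt z/m\big)-z\Big\}.$$
As $m\to\infty$, it converges to $\max\{(\theta/\theta_0)^p-1,0\}$.

For $j=1,\dots,N$, let $\theta_j=\theta_0(1+\varepsilon2^j)$. Give it probability $f_j=2^{-j}$ for $j<N$, and set $f_N=2^{1-N}$. Assign these types $N$ fixed, distinct mixes in $\Delta_2$. Their pairwise affinities are below one, so the types are separated when $\varepsilon$ is small. Two meters then extract the full surplus for every $m$.

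With one meter, individual rationality of the lowest type and the adjacent downward incentive constraints bound profit by the expected virtual surplus. The virtual value of type $j<N$ is
$$\theta_j-(\theta_{j+1}-\theta_j)\frac{\sum_{l>j}f_l}{f_j}=\theta_0.$$
Hence $\Pi_1(F)\le S_m(\theta_0)+f_NS_m(\theta_N)$. Since $S_m(\theta_0)\to0$,
$$\liminf_{m\to\infty}\frac{\Pi_2(\mu)}{\Pi_1(F)}\ge\frac{\sum_jf_j\big((1+\varepsilon2^j)^p-1\big)}{f_N\big((1+\varepsilon2^N)^p-1\big)}.$$
The right-hand side tends to $(N+1)/2$ as $\varepsilon\to0$. Choose $N>2R$, then $\varepsilon$ small, and then $m$ large. ∎

## Appendix B. General Costs

The threshold of four is not specific to the token technology. Consider a seller of $n$ goods with cost $c(q)$ and a buyer with payoff $v\cdot q-t$. Suppose that, on an open set $V\subset\mathbb R^n$, the surplus $S(v)=\max_q\{v\cdot q-c(q)\}$ is twice continuously differentiable, with positive definite Hessian and nonzero gradient.

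The efficient bundle is $\nabla S(v)$. The first-best menu is therefore incentive compatible on $W\subset V$ exactly when
$$(v-v')\cdot\nabla S(v')\le0\quad\text{for all }v,v'\in W.\tag{13}$$

**Proposition 7 (General Costs).** *Under these assumptions, if $n\le3$, every $W$ satisfying (13) has $|S(W)|=0$. If $n\ge4$, every nonempty open subset of $V$ contains a set $W$ satisfying (13) for which $S(W)$ is a nondegenerate interval.*

*Proof.* Let $D(v,v')=S(v)-S(v')-(v-v')\cdot\nabla S(v')$. Condition (13) says that $S(v)-S(v')\le D(v,v')$.

Fix $v_0\in V$. Let $g$ be the unit vector in the direction of $\nabla S(v_0)$, and let $P$ be the orthogonal projection onto $g^\perp$. On a small closed ball $B$ around $v_0$, the normalized gradient is within $1/2$ of $g$, and there are $M\ge m>0$ with
$$m|v-v'|^2\le D(v,v')\le M|v-v'|^2.$$

Let $n\le3$, and assume without loss that $W\cap B$ is closed. For $v,v'\in W\cap B$, applying (13) in both directions gives $|(v-v')\cdot g|\le|v-v'|/2$. Hence
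$$|S(v)-S(v')|\le M|v-v'|^2\le\tfrac43M|Pv-Pv'|^2.$$
Thus $S$ is a function of $Pv$ on $W\cap B$, and Lemma 5 gives $|S(W\cap B)|=0$. Countably many such balls cover $V$.

Let $n\ge4$, and identify $\mathbb R^3$ with a subspace of $g^\perp$. The map $v\mapsto(P(v-v_0),\,S(v)-S(v_0))$ has an invertible derivative at $v_0$. For some $r>0$, its image of $B$ therefore contains all $(y,h)$ with $|y|\le r$ and $0\le h\le r$.

Set $h_0=\min\{r,mr^2/64\}$. For $u\in[0,1]$, choose $v(u)\in B$ with image $(r\,y(u)/2,\ h_0u)$, where $y(u)$ is from the proof of Lemma 2. By (6),
$$D(v(u),v(u'))\ge\frac{mr^2}{64}|u-u'|\ge S(v(u))-S(v(u')).$$
The set $W=\{v(u):u\in[0,1]\}$ satisfies (13), and $S(W)=[S(v_0),S(v_0)+h_0]$. ∎
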